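\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{Gap-Elim}}

\title{Sample-Efficient Reinforcement Learning Without Layers:\\ Linear Values for Epsilon-Greedy Policies Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for online reinforcement learning (RL) under linear $Q^\pi$-realizability assume a layered Markov decision process (MDP), in which a policy can be changed at one time step independently of the others. We remove this assumption, and at the same time require realizability for far fewer policies. In a discounted MDP, suppose only that the stationary epsilon-greedy linear policies have action gaps that are linear in $d$ given features. We show that an $\eps$-optimal policy can then be learned from $\widetilde O(d^4H^6/\eps^2)$ episodes, where $H$ is the effective horizon. No simulator or coverage condition is needed, and the dependence on the number of actions and on the coefficient bound is logarithmic. The assumption covers both linear $Q^\pi$-realizability and linear Bellman completeness. We also show that layering is what makes such a guarantee robust. With layers, inverse-polynomial misspecification is harmless. Without them, exponentially small misspecification can force exponentially many samples, even with resets.
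\end{abstract}

\tableofcontents

\section{Introduction}

A basic aim of RL theory is to identify the properties of a representation that make exploration feasible in large state spaces. For linear features, two properties have received most of the attention. Linear Bellman completeness asks that Bellman backups of linear functions be linear. Linear $Q^\pi$-realizability asks that every policy have a linear state-action value function. Neither implies the other \citep{zanette}.

The second property is known to permit online learning \citep{weisz23,mhammedi}, but only in \emph{layered} MDPs. The proofs build auxiliary policies that behave in a prescribed way at one layer and in an unrelated way afterwards. If a state can be visited at different times, stationary policies cannot do this. Nor can one simply append the time index to the state, since that enlarges the set of policies whose values must be linear. \citet{mhammedi} points this out, and leaves open the removal of layering and the extension to infinite horizons.

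Realizability for \emph{every} policy is also more than a practitioner would ask of a representation. Methods such as SARSA and least-squares policy iteration \citep{lspi} keep a single parameter vector and only evaluate its greedy or epsilon-greedy policy. This suggests a broader question: if the features can evaluate just these stationary policies, is efficient exploration possible?

\paragraph{Contributions.} We answer this question at the level of sample complexity.
\begin{itemize}
\item If the epsilon-greedy linear policies have linear action gaps, then polynomially many episodes suffice (Theorem~\ref{thm:main}). To our knowledge, no such bound was available for discounted MDPs without a simulator, even under realizability for all policies.
\item The proof rests on a structure theorem (Theorem~\ref{thm:structure}). It shows that the assumption forces linearity of certain expectations that involve an optimal policy and an arbitrary greedy policy together, although no policy in the class plays both.
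\item In finite MDPs with two actions, or with unique optimal actions, realizability for the purely greedy policies is enough (Theorem~\ref{thm:greedy}).
\item Under approximate realizability, layering changes the sample complexity exponentially. The layered problem remains polynomial (Theorem~\ref{thm:greedy}), while the non-layered problem can need $2^{\Omega(\min(\sqrt d,H))}$ samples at misspecification $2^{-\sqrt d}$ (Theorem~\ref{thm:lower}).
\end{itemize}
Our algorithm is not computationally efficient.

\paragraph{Related works.} Discounted $Q^\pi$-realizable MDPs can be solved with a generative model \citep{lsw} or a local simulator \citep{yin,weisz22}. For online access to layered MDPs, \citet{weisz23} gave the first polynomial sample bound, \citet{mhammedi} gave an oracle-efficient algorithm, and \citet{ke} gave an efficient algorithm for deterministic dynamics. From the first two we take the idea that a failed linearity test reveals a linear constraint, so that failures are few. We combine it with optimistic elimination in the style of \citet{jiang} and \citet{zanette}.

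Efficient algorithms for finite-horizon linear Bellman completeness are due to \citet{gm}, \citet{mro} and \citet{fan}. Golowich and Moitra, and later Fan, differentiate Bellman backups to evaluate greedy policies, and one step of our proof uses the same device. \citet{karimi} prove computational hardness when realizability is restricted to greedy policies defined by a second feature map. Our lower bound builds on the $Q^\star$-realizable instances of \citet{was} and \citet{wwk}.

\paragraph{Paper organization.} Section~\ref{sec:setup} describes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:proof} proves the structure theorem, and Section~\ref{sec:conc} discusses limitations. The remaining proofs are in the appendix.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Online Reinforcement Learning in Discounted MDPs}

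An MDP has a measurable state space $\cX$, a set $\cA$ of $A<\infty$ actions, a transition kernel $P$, an initial distribution, random rewards in $[0,1]$ with mean $r(x,a)$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. All policies are stationary. For a policy $\pi$, let $Q^\pi$ be its discounted state-action value function, $J(\pi)$ its expected discounted return, and $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi[x_t\in\cdot\,]$ its occupancy measure. Let $\pi^\star$ be optimal at every state. We write $f(x,\pi)=\sum_a\pi(a\mid x)f(x,a)$.

In an episode, the learner starts from the initial distribution and acts for as many steps as it chooses. At each state $x$ that it visits, it sees features $\phi(x,a)\in\R^d$ for all $a$, with $\|\phi(x,a)\|\le1$.

\paragraph{Epsilon-greedy policies.} For $\theta\in\R^d$, the \emph{greedy policy} $\pi_\theta$ maximizes $\phi(x,\cdot)^\top\theta$. Ties go to the lexicographically smallest feature vector, and then to the smallest action index. Fix a known \emph{base policy} $\pi_{\rm b}$ and define
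\[
\pi_{\theta,\alpha}=(1-\alpha)\,\pi_{\rm b}+\alpha\,\pi_\theta,\qquad \alpha\in[0,1],
\]
where the mixing is done independently at each step. When $\pi_{\rm b}$ is uniform, these are the usual epsilon-greedy policies.

The \emph{gap function} of a policy $\pi$ is $G^\pi(x,a)=Q^\pi(x,a)-Q^\pi(x,\pi_{\rm b})$. We abbreviate $G^{\rm b}=G^{\pi_{\rm b}}$ and $G^\star=G^{\pi^\star}$. We center the features in the same way:
\[
\psi(x,a)=\phi(x,a)-\phi(x,\pi_{\rm b}),\qquad f_w=\psi^\top w,\qquad \Lin=\{f_w:w\in\R^d\},\qquad h_w(x)=\max_a f_w(x,a)\ge0 .
\]

\begin{assumption}[Linear gaps for epsilon-greedy policies]\label{ass:lin}
There are $d+1$ distinct numbers $\alpha_0,\dots,\alpha_d\in[0,1]$ such that $G^{\pi_{\theta,\alpha_i}}\in\Lin$ for all $\theta\in\R^d$ and all $i$.
\end{assumption}

The learner need not know the $\alpha_i$, and any small interval of exploration rates will do. If $Q^\pi$ is linear in $\phi$, then $G^\pi\in\Lin$. Hence linear $Q^\pi$-realizability implies Assumption~\ref{ass:lin} for every base policy.

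Linear Bellman completeness with linear rewards implies it for every greedy base policy. Indeed, $P[\phi(\cdot,\pi_\theta)^\top v]$ is then linear in $\phi$ for all $\theta$ and $v$ \citep[Lemma 2.2]{fan}. So the evaluation operator of $\pi_{\theta,\alpha}$ preserves linear functions, and its fixed point is linear.

We use the coefficient bound of \citet{gm}, in the form given by \citet{fan}.

\begin{assumption}[Coefficient bound]\label{ass:B}
For a known $B\ge1$, every $f\in\Lin$ equals $f_w$ for some $w$ with $\|w\|\le B\|f\|_\infty$.
\end{assumption}

Only $\log B$ enters our bounds. If the feature entries are multiples of $2^{-b}$, then Cramer's rule gives the assumption with $\log B=O(d(b+\log d))$.

\subsection{Gap Operators and Witnesses}

For bounded $g:\cX\to\R$, let
\[
q_g(x,a)=\E^{\pi_{\rm b}}\Big[\sum_{t\ge1}\gamma^tg(x_t)\,\Big|\,x_0=x,\ a_0=a\Big],\qquad (\cK g)(x,a)=q_g(x,a)-q_g(x,\pi_{\rm b}).
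\]
Then $\|\cK g\|_\infty\le2H\|g\|_\infty$. For a policy $\pi$ and a bounded $f:\cX\times\cA\to\R$, define the \emph{gap operator}
\[
N_\pi f=\cK[f(\cdot,\pi)],\qquad N_\theta=N_{\pi_\theta}.
\]
Parts (i) and (iii) of the next lemma are forms of the performance difference lemma \citep{kl}.

\begin{lemma}\label{lem:basic}
Let $\pi$ be a policy, let $\alpha\in[0,1]$, and let $\pi'=(1-\alpha)\pi_{\rm b}+\alpha\pi$.
\begin{enumerate}
\item[(i)] $(I-\alpha N_\pi)G^{\pi'}=G^{\rm b}$.
\item[(ii)] $I-\alpha N_\pi$ is injective on bounded functions.
\item[(iii)] For every bounded $g:\cX\to\R$,
\[
J(\pi_{\rm b})+H\,\E_{d^{\pi_{\rm b}}}[g]-J(\pi)=H\,\E_{x\sim d^\pi}\big[g(x)-(G^{\rm b}+\cK g)(x,\pi)\big].
\]
\end{enumerate}
\end{lemma}

The algorithm uses realizability only through the following notion.

\begin{definition}[Witness]\label{def:witness}
A vector $\bar w$ is a \emph{$\xi$-witness} if $\|f_{\bar w}\|_\infty\le2H$ and there is a map $u:\R^d\to\R^d$ with $u(\bar w)=\bar w$ such that
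\[
\big\|G^{\rm b}+N_\theta f_{\bar w}-f_{u(\theta)}\big\|_\infty\le\xi\qquad\text{for all }\theta\in\R^d .
\]
\end{definition}

The case $\theta=\bar w$ is the Bellman optimality equation written for gaps. The other cases say that $f_{\bar w}$ still has a linear backup when it is evaluated at the actions of any other greedy policy.

\section{Main Results: Guarantee of \alg{} and the Role of Layering}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
Let $\eps,\delta\in(0,1)$, and suppose that Assumptions~\ref{ass:lin} and~\ref{ass:B} hold. With probability at least $1-\delta$, \alg{} returns a greedy policy $\hat\pi$ with $J(\pi^\star)-J(\hat\pi)\le\eps$. It uses
\[
\frac{d^4H^6}{\eps^2}\cdot\mathrm{polylog}(d,H,A,B,1/\eps,1/\delta)
\]
episodes, each of expected length at most $2H$.
\end{theorem}

The main step is the following statement about the MDP itself.

\begin{theorem}[Structure theorem]\label{thm:structure}
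Under Assumption~\ref{ass:lin}, we have $G^\star=f_{w^\star}$ for a $0$-witness $w^\star$.
\end{theorem}

\paragraph{Purely greedy policies.} In several cases the mixtures are not needed. Call an MDP \emph{layered} if $\cX$ is a disjoint union of $\cX_1,\dots,\cX_L$ and an absorbing sink with zero features and rewards, transitions lead from each $\cX_\ell$ to $\cX_{\ell+1}$ or to the sink, and different layers use disjoint blocks of feature coordinates. The last condition is the usual convention that each layer has its own parameter.

\begin{theorem}\label{thm:greedy}
Suppose that $\pi_{\rm b}$ is greedy and Assumption~\ref{ass:B} holds. Suppose also that every $G^{\pi_\theta}$ is within $\zeta$ of $\Lin$ in sup norm. Then the conclusion of Theorem~\ref{thm:main} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\zeta=0$, $\cX$ is finite, and every state has a unique optimal action.
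\item[(b)] $\zeta=0$, $\cX$ is finite, and $A=2$.
\item[(c)] The MDP is layered with $L\le H$, and $\zeta\le\eps/(1120H^2T)$, where $T=O(d\log(2dHB/\eps))$ is defined in \eqref{eq:params}.
\end{enumerate}
\end{theorem}

Case (a) requires no lower bound on the suboptimality of the other actions.

\paragraph{Robustness requires layering.} Case (c) has no non-layered analogue. This is so even if all mixtures are approximately realizable, and even for full $Q$-functions in place of gaps.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $d$ and $H$, and every $\zeta\in(0,1)$. There is a family of finite MDPs with a greedy base policy, $\log A=O(\sqrt d)$ and $B=280\sqrt d/\zeta$, in which
\[
\inf_{w\in\R^d}\big\|Q^{\pi_{\theta,\alpha}}-\phi^\top w\big\|_\infty\le\zeta\qquad\text{for all }\theta\in\R^d,\ \alpha\in[0,1].
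\]
Any learner that achieves $J(\pi^\star)-\E[J(\hat\pi)]\le1/20$ on every member of the family needs at least $2^{c\min(\sqrt d,H)}$ transitions, even if it may reset to previously visited states.
\end{theorem}

For $\zeta=2^{-\sqrt d}$ and $H=\sqrt d$, the bound of Theorem~\ref{thm:main} is polynomial in $d$, and $\zeta$ is far below the tolerance in Theorem~\ref{thm:greedy}(c). At these parameters, either exact realizability or layering makes the problem tractable, and without both it is exponentially hard.

\section{Algorithm, Intuition, and Challenges}\label{sec:alg}

\subsection{High-Level Algorithm Description and Intuition}

\paragraph{Experiments.} A \emph{geometric time} equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. One \emph{experiment} for a deterministic policy $\pi$ is the following episode.
\begin{enumerate}
\item Follow $\pi$ for a geometric time, reaching a state $x\sim d^\pi$.
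\item Draw a uniform sign $s$. Play $\pi(x)$ if $s=1$, and an action from $\pi_{\rm b}$ if $s=-1$.
\item Follow $\pi_{\rm b}$ for an independent geometric number of further steps. Record the reward $r'$ of the last step taken and the state $x'$ that it leads to.
\end{enumerate}
Given $x$ and the action $a$ played there, $Hr'$ has mean $Q^{\pi_{\rm b}}(x,a)$ and $\gamma Hg(x')$ has mean $q_g(x,a)$. Hence, for every bounded $g$,
\begin{equation}\label{eq:unbiased}
\E\big[2sH(r'+\gamma g(x'))\mid x\big]=(G^{\rm b}+\cK g)(x,\pi).
\end{equation}

\paragraph{Parameters.} Let $R=6H^2B$. Let $T$ be the least positive integer such that
\begin{equation}\label{eq:params}
T>3D,\qquad\text{where}\quad D=d\log_2\!\Big(1+\frac{64H^2T^2R^2}{\eta^2}\Big)\quad\text{and}\quad\eta=\frac{\eps}{112HT}.
\end{equation}
Let $\Lambda=3H\sqrt T$ and $g_w=\min(h_w,\Lambda)$. For a large absolute constant $C$, let
\[
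n=\big\lceil CH^4\eta^{-2}\big(d\log(AH/\eta)+\log(T/\delta)\big)\big\rceil .
\]

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: \alg.}

Draw $n$ states from $d^{\pi_{\rm b}}$, and let $\widehat U(w)$ be the average of $Hg_w$ over them.

For $k=1,\dots,T$:
\begin{enumerate}
\item Let $w_k$ maximize $\widehat U(w)$ over all $w$ with $\|w\|\le R$ that satisfy:
\begin{enumerate}
\item[(C1)] $|f_w(x,a)|\le2H$ for all $a$ and all states ($x$ or $x'$) recorded in earlier rounds.
\item[(C2)] $|y_i^\top w-\rho_i-z_i(w)^\top w|\le\eta$ for all $i<k$.
\item[(C3)] For each $j<k$, there is $u$ with $\|u\|\le R$ such that $|y_i^\top u-\rho_i-z_i(w_j)^\top w|\le\eta$ for all $i\le j$.
\end{enumerate}
\item Run $n$ experiments for $\pi_{w_k}$. Writing $\widehat\E_k$ for their average, set
\[
y_k=\widehat\E_k[\psi(x,\pi_{w_k})],\qquad\rho_k=\widehat\E_k[2sHr'],\qquad z_k(\theta)=\widehat\E_k[2s\gamma H\,\psi(x',\pi_\theta)].
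\]
\end{enumerate}
Estimate each $J(\pi_{w_k})$ by averaging, over $n$ episodes, $H$ times the reward at a geometric time. Return the policy with the largest estimate.
\end{minipage}}
\end{center}

Constraint (C2) is the standard requirement that the Bellman error be small on past data. It cannot ensure progress alone, because the Bellman error of a wrong hypothesis need not be linear. A hypothesis $w_k$ may therefore fail its own test even though $y_k$ is a combination of earlier $y_i$.

Such a failure shows that $f_{w_k}$ has a nonlinear backup under the policy $\pi_{w_k}$. A witness has a linear backup under that same policy, and (C3) requires this of all later hypotheses. With the policy held fixed, the requirement is a \emph{linear} constraint on $w$, so these failures can occur only $\widetilde O(d)$ times.

\begin{proposition}\label{prop:alg}
Suppose that Assumption~\ref{ass:B} holds and an $(\eta/2)$-witness exists. Then, with probability at least $1-\delta$, \alg{} returns an $\eps$-optimal policy after $(2T+1)n$ episodes.
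\end{proposition}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:alg} and Theorem~\ref{thm:structure}.

\subsection{Challenge: No Policy in the Class Switches Parameters}

In a layered MDP, $N_\theta G^\star$ is a sum of differences of gap functions of greedy policies. These policies use $\theta$ at one layer and $w^\star$ afterwards. Without layers no such policy is available, and Assumption~\ref{ass:lin} involves only one $\theta$ at a time.

\subsubsection{First Key Idea: Grading by the Number of Greedy Steps}

By Lemma~\ref{lem:basic}(i), $G^{\pi_{\theta,\alpha}}=\sum_m\alpha^mN_\theta^mG^{\rm b}$ for small $\alpha$. Varying $\alpha$ separates these terms and shows that each is linear. The index $m$ then supports an induction, as a layer index would.

\subsubsection{Second Key Idea: Hiding One Policy in the Ties of Another}

Each term above still involves a single $\theta$. To combine two parameters, we use policies that first maximize the directions whose backups are linear under every greedy policy, and use $\theta$ only to break the remaining ties. The nonlinear part of such a policy's gap operator is exactly that of $\pi_\theta$. Its gap function, however, turns out not to depend on $\theta$. This one function therefore has a linear backup under every $\pi_\theta$.

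\section{Proof of the Structure Theorem (Theorem~\ref{thm:structure})}\label{sec:proof}

Since $\Lin$ is finite-dimensional, a function belongs to it as soon as it agrees on every finite set with some member of $\Lin$. So $\Lin$ is closed under pointwise limits and pointwise integrals. We write $f\equiv f'$ when $f-f'\in\Lin$. For a policy $\pi$, let
\[
E_\pi=\spn\{N_\pi^mG^{\rm b}:m\ge0\}.
\]

\begin{lemma}\label{lem:krylov}
For every greedy policy $\pi$, we have $E_\pi\subseteq\Lin$.
\end{lemma}

\begin{proof}
Let $\pi=\pi_\theta$, $N=N_\pi$ and $G_i=G^{\pi_{\theta,\alpha_i}}$. Let $E=\spn\{G_0,\dots,G_d\}$, which lies in $\Lin$ by Assumption~\ref{ass:lin}. By Lemma~\ref{lem:basic}, the operator $M=\prod_{i=0}^d(I-\alpha_iN)$ is injective, and
\[
MG_i=p_i(N)G^{\rm b},\qquad\text{where }p_i(z)=\prod_{l\ne i}(1-\alpha_lz).
\]
The reversed polynomials $z^dp_i(1/z)=\prod_{l\ne i}(z-\alpha_l)$ are nonzero multiples of the Lagrange basis. So the $p_i$ form a basis of the polynomials of degree at most $d$, and $M$ maps $E$ onto $E'=\spn\{N^mG^{\rm b}:0\le m\le d\}$.

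In particular $\dim E'\le d$. The $d+1$ generators of $E'$ are thus dependent, so $E'$ is invariant under $N$ and equals $E_\pi$. The injective map $M$ sends the finite-dimensional space $E_\pi$ into itself, hence onto itself. Thus $ME=ME_\pi$, and injectivity gives $E_\pi=E$.
\end{proof}

Define the subspace
\[
V=\{v\in\R^d:\ N_\theta f_v\in\Lin\ \text{ for all }\theta\in\R^d\}.
\]
Our goal is to show that $G^\star=f_v$ for some $v\in V$.

\begin{lemma}\label{lem:shift}
For all $\theta\in\R^d$ and $v\in V$, we have $\cK h_{\theta+v}\equiv\cK h_\theta$.
\end{lemma}

\begin{proof}
For each $x$, the map $t\mapsto h_{\theta+tv}(x)$ is piecewise linear. Its derivative is $f_v(x,\pi_{\theta+tv})$ at all but finitely many $t$. By Fubini's theorem, $\cK h_{\theta+v}-\cK h_\theta=\int_0^1N_{\theta+tv}f_v\,dt$. The integrand lies in $\Lin$ for every $t$.
\end{proof}

Fix any list $b_1,\dots,b_k$ of vectors spanning $V$. Let $\sigma_\theta$ be the policy that, at state $x$, lexicographically maximizes
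\[
\big(\phi^\top b_1,\dots,\phi^\top b_k,\ \phi^\top\theta,\ -\phi_1,\dots,-\phi_d\big),\qquad\phi=\phi(x,a),
\]
with remaining ties going to the smallest action index.

\begin{lemma}\label{lem:lex}
For all $\theta,w\in\R^d$, we have $E_{\sigma_\theta}\subseteq\Lin$ and $N_{\sigma_\theta}f_w\equiv N_\theta f_w$.
\end{lemma}

\begin{proof}
For $t>0$, put
\[
\vartheta_t=t^{k+1}\Big(\theta-\sum_{l=1}^dt^le_l\Big),\qquad\theta_t=\sum_{i=1}^kt^ib_i+\vartheta_t,\qquad\tau=t^{k+d+2}.
\]
Fix $x$. There are finitely many actions, so for all small $t$ the vector $\phi(x,\sigma_\theta)$ is the unique maximizing feature for both $\theta_t$ and $\theta_t+\tau w$. Likewise, $\phi(x,\pi_\theta)$ is the unique maximizing feature for both $\vartheta_t$ and $\vartheta_t+\tau w$.

In particular, $\pi_{\theta_t}(x)=\sigma_\theta(x)$ for all small $t$. By bounded convergence and induction on $m$, we get $N_{\theta_t}^mG^{\rm b}\to N_{\sigma_\theta}^mG^{\rm b}$ pointwise as $t\to0$. The first claim now follows from Lemma~\ref{lem:krylov}.

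For the second claim, note that $\theta_t-\vartheta_t\in V$. Applying Lemma~\ref{lem:shift} twice gives
\[
\cK\,\frac{h_{\theta_t+\tau w}-h_{\theta_t}}{\tau}\ \equiv\ \cK\,\frac{h_{\vartheta_t+\tau w}-h_{\vartheta_t}}{\tau}.
\]
Both quotients are bounded by $2\|w\|$. They converge pointwise to $f_w(\cdot,\sigma_\theta)$ and $f_w(\cdot,\pi_\theta)$, respectively. Letting $t\to0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:closed}
Both $G^{\rm b}$ and $G^{\sigma_0}$ belong to $\{f_v:v\in V\}$.
\end{lemma}

\begin{proof}
Let $F_{m,\theta}=N_{\sigma_\theta}^mG^{\rm b}$. We show by induction on $m$ that $F_{m,\theta}$ does not depend on $\theta$ and equals $f_v$ for some $v\in V$.

Suppose that $F_{m,\theta}$ does not depend on $\theta$, which is true for $m=0$. By Lemma~\ref{lem:lex}, it equals $f_v$ for some $v\in\R^d$. By the same lemma, for every $\theta$,
\[
N_\theta f_v\equiv N_{\sigma_\theta}f_v=F_{m+1,\theta}\in\Lin .
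\]
Hence $v\in V=\spn\{b_1,\dots,b_k\}$. The numbers $\phi(x,\sigma_\theta)^\top b_i$ do not depend on $\theta$, because they are maximized before $\theta$ is consulted. So $f_v(\cdot,\sigma_\theta)$ does not depend on $\theta$, and neither does $F_{m+1,\theta}=\cK[f_v(\cdot,\sigma_\theta)]$. This completes the induction.

Thus $E_{\sigma_0}\subseteq\{f_v:v\in V\}$. The injective operator $I-N_{\sigma_0}$ maps $E_{\sigma_0}$ onto itself, so $(I-N_{\sigma_0})F=G^{\rm b}$ for some $F\in E_{\sigma_0}$. By parts (i) and (ii) of Lemma~\ref{lem:basic}, $F=G^{\sigma_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Suppose that a policy $\pi$ has $G^\pi=f_v$ with $v\in V$. Choose the spanning list so that $b_1=v$. Then $\sigma_0$ maximizes $Q^\pi$ at every state, so it is a policy iteration update of $\pi$. By Lemma~\ref{lem:closed}, its gap function again lies in $\{f_v:v\in V\}$.

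Starting from $\pi_{\rm b}$ and repeating, we obtain policy iterates whose gap functions all lie in this finite-dimensional space. Their $Q$-functions converge uniformly to $Q^\star$. Hence $G^\star=f_{w^\star}$ for some $w^\star\in V$, and $\|f_{w^\star}\|_\infty\le H$.

By the definition of $V$, and since $G^{\rm b}\in\Lin$, we have $G^{\rm b}+N_\theta f_{w^\star}\in\Lin$ for all $\theta$. Finally, $\pi_{w^\star}$ is optimal, so Lemma~\ref{lem:basic}(i) gives $G^{\rm b}+N_{w^\star}f_{w^\star}=f_{w^\star}$.
\end{proof}

\section{Conclusion, Limitations, and Future Work}\label{sec:conc}

Features that represent the action gaps of the stationary epsilon-greedy policies are enough for sample-efficient exploration in discounted MDPs. Under exact realizability, layering is unnecessary. Under approximate realizability of this policy class, it accounts for an exponential difference.

Several questions remain. First, \alg{} solves a nonconvex program in each round, so our results do not extend the oracle efficiency of \citet{mhammedi}. Second, Assumption~\ref{ass:B} is stronger than a norm bound on the value parameters alone, although it enters only logarithmically. Third, we do not know whether exact realizability for the purely greedy policies suffices in non-layered MDPs beyond the cases of Theorem~\ref{thm:greedy}. Finally, the lower bound uses exponentially many actions, a coefficient bound that grows as $1/\zeta$, and features that are revealed only at visited states. It would be interesting to know which of these are needed.

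\appendix

\section{Organization of the Appendix}

Appendix~\ref{app:basic} proves Lemma~\ref{lem:basic}. Appendix~\ref{app:alg} analyzes \alg. Appendix~\ref{app:greedy} treats purely greedy policies, and Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:helper} collects standard tools.

\section{Properties of the Gap Operators (Proof of Lemma~\ref{lem:basic})}\label{app:basic}

The function $q_g$ is the unique bounded solution of
\begin{equation}\label{eq:qg}
q=\gamma P\big[g+q(\cdot,\pi_{\rm b})\big].
\end{equation}

(i) We have $Q^{\pi'}(\cdot,\pi')=Q^{\pi'}(\cdot,\pi_{\rm b})+\alpha G^{\pi'}(\cdot,\pi)$. So $q=Q^{\pi'}-Q^{\pi_{\rm b}}$ solves \eqref{eq:qg} with $g=\alpha G^{\pi'}(\cdot,\pi)$. Centering gives $G^{\pi'}-G^{\rm b}=\alpha N_\pi G^{\pi'}$.

(ii) Suppose that $f=\alpha N_\pi f$, and let $g=\alpha f(\cdot,\pi)$. Then $f=\cK g$, so $g+q_g(\cdot,\pi_{\rm b})=q_g(\cdot,\pi')$. Equation~\eqref{eq:qg} becomes $q_g=\gamma P[q_g(\cdot,\pi')]$. This forces $q_g=0$, and hence $f=0$.

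(iii) Let $q=Q^{\pi_{\rm b}}+q_g$ and $v=g+q(\cdot,\pi_{\rm b})$. Then $q=r+\gamma Pv$ and $\E[v(x_0)]=J(\pi_{\rm b})+H\E_{d^{\pi_{\rm b}}}[g]$. Telescoping along $\pi$ gives
\[
\E[v(x_0)]-J(\pi)=H\,\E_{x\sim d^\pi}[v(x)-q(x,\pi)],
\]
and $v(x)-q(x,\pi)=g(x)-(G^{\rm b}+\cK g)(x,\pi)$. \qed

\section{Analysis: Proof of Proposition~\ref{prop:alg}}\label{app:alg}

Let $\bar w$ be a $\xi$-witness with $\xi=\eta/2$. For all $\theta$, we have $\|f_{u(\theta)}\|_\infty\le H+4H^2+\xi\le6H^2$. By Assumption~\ref{ass:B}, we may take $\bar w$ and every $u(\theta)$ to have norm at most $R$. This is harmless because $\pi_w$ depends on $w$ only through $f_w$. Define
\[
\Delta_k=\E_{x\sim d^{\pi_{w_k}}}\big[g_{w_k}(x)-(G^{\rm b}+\cK g_{w_k})(x,\pi_{w_k})\big].
\]

\paragraph{The good event.} We claim that, with probability at least $1-\delta$, the following hold for all $k$.
\begin{enumerate}
\item[(E1)] $|\widehat U(w)-H\E_{d^{\pi_{\rm b}}}[g_w]|\le\eps/16$ for all $w$.
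\item[(E2)] $|y_k^\top u(\theta)-\rho_k-z_k(\theta)^\top\bar w|\le\eta$ for all $\theta$.
\item[(E3)] $\big|\widehat\E_k[g_{w_k}(x)-2sH(r'+\gamma g_{w_k}(x'))]-\Delta_k\big|\le\eps/(8H)$.
\item[(E4)] The final estimate of $J(\pi_{w_k})$ is accurate to within $\eps/4$.
\end{enumerate}
Given the past, each batch is i.i.d. So (E3) and (E4) follow from Hoeffding's inequality, the summands in (E3) being bounded by $15H^2\sqrt T$.

For (E1), write $g_w(x)=\int_0^\Lambda\mathbb I\{h_w(x)>t\}\,dt$. On $n$ states, these indicators are determined by the signs of $nA$ linear forms in $(w,t)$, so Lemma~\ref{lem:uc} applies.

For (E2), equation~\eqref{eq:unbiased} and Definition~\ref{def:witness} show that the expression has mean at most $\eta/2$ in absolute value. It remains to show that each of its three terms is within $\eta/6$ of its mean, uniformly in $\theta$. The first is an average of a linear function bounded by $6H^2$, and is handled by thresholds as above. The second does not involve $\theta$. The third is an average of $2s\gamma Hf_{\bar w}(x',\pi_\theta)$. This is bounded by $4H^2$, and on $n$ samples it is determined by the signs of $nA^2$ linear forms in $\theta$. Lemma~\ref{lem:uc} and the choice of $n$ give the claim.

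We work on this event from now on.

\paragraph{Optimism.} By (E2), $\bar w$ is feasible in every round. Since $g_{\bar w}=h_{\bar w}$ and $\cK h_{\bar w}=N_{\bar w}f_{\bar w}$, the witness property gives
\[
(G^{\rm b}+\cK g_{\bar w})(x,\pi^\star)\le f_{\bar w}(x,\pi^\star)+\xi\le g_{\bar w}(x)+\xi .
\]
By Lemma~\ref{lem:basic}(iii), $J(\pi_{\rm b})+H\E_{d^{\pi_{\rm b}}}[g_{\bar w}]\ge J(\pi^\star)-H\xi$. Now use $\widehat U(w_k)\ge\widehat U(\bar w)$, (E1) and $H\xi\le\eps/8$, and apply Lemma~\ref{lem:basic}(iii) again. This gives
\[
H\Delta_k\ge J(\pi^\star)-J(\pi_{w_k})-\eps/4 .
\]

By (E4), it suffices to show that some $\pi_{w_k}$ is $(\eps/2)$-optimal. Suppose not, so that $\Delta_k\ge\eps/(4H)$ for all $k$. We divide the rounds into three types and show that each type occurs at most $D$ times. This contradicts $T>3D$.

Call a vector in a sequence \emph{new} if it cannot be written as $\sum_ic_ip_i+e$, where the $p_i$ are the earlier vectors, $\|c\|_1\le\sqrt T$ and $\|e\|\le\eta/R$. By Lemma~\ref{lem:pot}, a sequence of at most $T$ vectors of norm at most $8H\sqrt T$ contains at most $D$ new vectors.

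\paragraph{Type 1: some state recorded in round $k$ has $h_{w_k}>\Lambda$.} Choose a centered feature $p_k$ at that state with $p_k^\top w_k>\Lambda$. By (C1), $|p_i^\top w_k|\le2H$ for all earlier rounds $i$ of this type. If $p_k$ were not new among these vectors, we would have $p_k^\top w_k\le2H\sqrt T+\eta\le\Lambda$. So each $p_k$ is new, and there are at most $D$ such rounds.

\paragraph{Type 2: $y_k$ is new in the sequence $y_1,\dots,y_T$.} There are at most $D$ such rounds.

\paragraph{Type 3: all other rounds.} Here $g_{w_k}=h_{w_k}$ on all states recorded in round $k$. So (E3) gives
\begin{equation}\label{eq:big}
y_k^\top w_k-\rho_k-z_k(w_k)^\top w_k\ \ge\ \frac{\eps}{8H}=14\eta T .
\end{equation}
Write $y_k=\sum_{i<k}c_iy_i+e$ with $\|c\|_1\le\sqrt T$ and $\|e\|\le\eta/R$. Define
\[
\nu_k=z_k(w_k)-\sum_{i<k}c_iz_i(w_k),\qquad\ell_k(w)=\rho_k-\sum_{i<k}c_i\rho_i+\nu_k^\top w .
\]
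Since $\|z_i(\theta)\|\le4H$, we have $\|\nu_k\|\le8H\sqrt T$. With $\mathrm{res}_i(u,w)=y_i^\top u-\rho_i-z_i(w_k)^\top w$, we have for all $u$ and $w$,
\begin{equation}\label{eq:ell}
\ell_k(w)=e^\top u+\sum_{i<k}c_i\,\mathrm{res}_i(u,w)-\mathrm{res}_k(u,w).
\end{equation}

Every $w_l$ with $l>k$ satisfies (C3) for $j=k$, and so does $\bar w$ by (E2). For these vectors, \eqref{eq:ell} gives $|\ell_k(w)|\le3\eta\sqrt T$. On the other hand, take $u=w=w_k$ in \eqref{eq:ell} and use (C2) and \eqref{eq:big}. This gives $\ell_k(w_k)\le2\eta\sqrt T-14\eta T$. Therefore
\[
|\nu_k^\top(w_l-\bar w)|\le6\eta\sqrt T\quad\text{for }l>k,\qquad\text{and}\qquad|\nu_k^\top(w_k-\bar w)|\ge9\eta T .
\]
Suppose that $\nu_k$ is not new among the vectors $\nu_i$ of type-3 rounds. Applying the first inequality to the earlier rounds gives $|\nu_k^\top(w_k-\bar w)|\le6\eta T+2\eta<9\eta T$, which contradicts the second. So each $\nu_k$ is new, and there are at most $D$ such rounds. \qed

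\section{Purely Greedy Policies (Proof of Theorem~\ref{thm:greedy})}\label{app:greedy}

By Proposition~\ref{prop:alg}, it suffices to find an $(\eta/2)$-witness in each case.

\subsection{Cases (a) and (b)}

For a greedy policy $\pi$, let $C_\pi$ be the cone of all $\theta$ such that $\pi(x)$ maximizes $\phi(x,\cdot)^\top\theta$ for every $x$. These are the full-dimensional cones of a complete polyhedral fan, namely the normal fan of the polytope $\sum_x\mathrm{conv}\,\phi(x,\cA)$.

Let $\mathcal L_\pi=(I-N_\pi)\Lin$. By Lemma~\ref{lem:basic}, all these spaces have the same dimension and contain $G^{\rm b}$. Also $\mathcal L_{\pi_{\rm b}}=\Lin$, because $N_{\pi_{\rm b}}$ vanishes on $\Lin$.

Suppose that $C_\pi$ and $C_{\pi'}$ share a facet, with unit normal $\nu$ pointing into $C_{\pi'}$. Both policies are maximizers throughout the facet. Hence $\phi(x,\pi')-\phi(x,\pi)=g(x)\nu$ for some $g\ge0$ that is not identically zero, and
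\begin{equation}\label{eq:wall}
(N_{\pi'}-N_\pi)f_v=(\nu^\top v)\,\cK g\qquad\text{for all }v .
\end{equation}
It follows that $\mathcal L_\pi=\mathcal L_{\pi'}$ whenever $\cK g$ lies in either space.

\paragraph{Improving walks.} Let $G^\pi=f_w$. If $w\in C_\pi$, then $\pi$ is optimal at every state. Otherwise some facet of $C_\pi$ has $\nu^\top w>0$. The neighbor $\pi'$ across this facet is a strict policy improvement. By \eqref{eq:wall},
\[
(I-N_{\pi'})f_w=G^{\rm b}-(\nu^\top w)\,\cK g,
\]
so $\cK g\in\mathcal L_{\pi'}$, and therefore $\mathcal L_{\pi'}=\mathcal L_\pi$.

There are finitely many policies. So from any $\pi$, a walk through neighboring cones reaches an optimal policy without changing $\mathcal L_\pi$, and every facet that it crosses has $\cK g\in\mathcal L_\pi$. In particular $G^\star=f_{w^\star}$ for some $w^\star$. To conclude that $w^\star$ is a $0$-witness, it remains to show that $N_\theta f_{w^\star}\in\Lin$ for all $\theta$.

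\paragraph{Case (a).} All walks end at the same policy. So $\mathcal L_\pi=\mathcal L_{\pi_{\rm b}}=\Lin$ for every greedy $\pi$, which means that $N_\pi\Lin\subseteq\Lin$.

\paragraph{Case (b).} With two actions, the fan is cut out by the hyperplanes orthogonal to the nonzero vectors $\phi(x,1)-\phi(x,2)$. The function $g$ in \eqref{eq:wall} depends only on the hyperplane being crossed. Call a hyperplane \emph{relevant} if it does not contain $w^\star$.

Consider two neighboring cones separated by a relevant hyperplane, and start a walk from the one on the side opposite to $w^\star$. The walk ends in a cone containing $w^\star$, so it crosses this hyperplane. Thus $\cK g$ lies in the space $\mathcal L$ of the starting cone, and the two neighbors have the same space $\mathcal L$.

A line with direction $w^\star$ through a generic point of $C_{\pi_{\rm b}}$ crosses every relevant hyperplane, one at a time, and crosses no other. So $\mathcal L=\Lin$ all along this line, and $\cK g\in\Lin$ for every relevant hyperplane. Now sum \eqref{eq:wall} with $v=w^\star$ along a chain of neighboring cones from $\pi_{\rm b}$ to $\pi_\theta$. Hyperplanes that are not relevant contribute zero, so $N_\theta f_{w^\star}\in\Lin$.

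\subsection{Case (c)}

In a layered MDP, any policy assembled layer by layer from greedy policies is greedy. The restriction of $G^\pi$ to $\cX_\ell$ depends only on $\pi$ at later layers. We can therefore choose the blocks of $\bar w$ from the last layer to the first, so that $\bar\pi=\pi_{\bar w}$ satisfies $\|G^{\bar\pi}-f_{\bar w}\|_\infty\le\zeta$. In particular $\|f_{\bar w}\|_\infty\le2H$.

Let $\pi^{\ell,\theta}$ follow $\pi_{\rm b}$ before layer $\ell$, $\pi_\theta$ at layer $\ell$, and $\bar\pi$ afterwards. Let $\pi^\ell$ be the same policy with $\pi_{\rm b}$ at layer $\ell$. Their $Q$-functions agree at layers $\ell$ and later. At a layer $j<\ell$, they differ by $\gamma^{\ell-j}\,\E^{\pi_{\rm b}}[G^{\bar\pi}(x_\ell,\pi_\theta)\mid x_j,a_j]$. Summing over $\ell$ and centering gives
\[
N_\theta G^{\bar\pi}=\sum_{\ell=1}^L\big(G^{\pi^{\ell,\theta}}-G^{\pi^\ell}\big).
\]
So $G^{\rm b}+N_\theta G^{\bar\pi}$ is within $(2L+1)\zeta$ of $\Lin$. For $\theta=\bar w$ it equals $G^{\bar\pi}$, which is within $\zeta$ of $f_{\bar w}$. Replacing $N_\theta G^{\bar\pi}$ by $N_\theta f_{\bar w}$ costs at most $2H\zeta$. Hence $\bar w$ is a $5H\zeta$-witness, and $5H\zeta\le\eta/2$. \qed

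\section{The Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

The first $L$ levels of the instance adapt the constructions of \citet{was} and \citet{wwk}, in which only a few policies have linear values. The new ingredient is a final state, the \emph{checker}, whose features reuse the coordinates of all earlier levels. A greedy policy earns reward there only if its parameter is very close to a subspace determined by the hidden optimal action. Every other greedy policy has value zero on the earlier levels, however it acts there.

\subsection{Construction}

Let $k=\lfloor\sqrt d/2\rfloor$, $m=4k$, $L=\lfloor\min(H/2,\sqrt d/4)\rfloor$ and $K=\lfloor e^{k/400}\rfloor-1$. There are unit vectors $v_0,\dots,v_K\in\R^m$ such that
\[
\kappa_{ij}:=v_i^\top v_j\in[1/5,\,1/3]\qquad\text{for all }i\ne j .
\]
To see this, split the coordinates into $k$ groups of four, and let each vector equal $1/\sqrt k$ on one random coordinate of each group. Each inner product has mean $1/4$. By Hoeffding's inequality, it deviates by more than $1/20$ with probability at most $2e^{-k/200}$. A union bound over pairs gives the claim.

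Let $e_{\rm s}$ and $e_{\rm p}$ be the first two coordinate vectors of $\R^d$. Split the next $Lm\le d-2$ coordinates into $L$ blocks, and let $\iota_j$ embed $\R^m$ as block $j$. Put $M=20\sqrt m/\zeta$. We describe the features before dividing them by $M$. This division brings them into the unit ball and does not affect greedy policies.

For each $S\in\{1,\dots,K\}$ we define an MDP $\mathcal M_S$, whose state space is the set of reachable states. Every state has a \emph{quit} action, with zero feature and zero reward, which leads to an absorbing sink. There are $\max(K,2Lm)+3$ actions, and all those not described below are copies of quit.

\paragraph{Level states.} These have the form $(j,i,\lambda)$, with $1\le j\le L$, $0\le i\le K$ and $\lambda\in(0,1]$. The initial state is $(1,0,1)$. An action $a\in\{1,\dots,K\}$ is \emph{enabled} if $a\ne i$ or $a=S$. An enabled action has zero reward and feature
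\[
\lambda\,\kappa_{ia}\,\big(e_{\rm s}+\iota_j(v_a)\big).
\]
If $j<L$, it leads to $(j+1,a,\lambda\kappa_{ia})$. If $j=L$, it leads to the checker with probability $\lambda\kappa_{ia}\kappa_{aS}$, and to the sink otherwise.

\paragraph{The checker.} All its actions lead to the sink. Besides quit, they are:
\begin{itemize}
\item \emph{pass}, with feature $e_{\rm p}$ and reward $1$;
\item one action with feature $2e_{\rm p}+(2/\zeta)e_{\rm s}$ and reward $0$;
\item actions with features $\pm M\iota_j(b)$ and reward $0$, for every $j$ and every $b$ in an orthonormal basis of $v_S^\perp$.
\end{itemize}

The base policy is the greedy policy for $\theta=0$. It quits at level states and earns no reward at the checker.

\subsection{Approximate Realizability}

Write $\theta=(\theta_{\rm s},\theta_{\rm p},\theta_1,\dots,\theta_L,\dots)$, and $\theta_j=t_jv_S+\chi_j$ with $\chi_j\perp v_S$.

\begin{lemma}\label{lem:pass}
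Suppose that $\pi_\theta$ plays pass at the checker. Then, for each $j$, it either plays $S$ at all states of level $j$ or quits at all of them.
\end{lemma}

\begin{proof}
Quit has score zero and wins a tie against pass, so $\theta_{\rm p}>0$. Rescale so that $\theta_{\rm p}=1$, and let $\beta=-\theta_{\rm s}$. Comparing pass with the other checker actions gives $\beta\ge\zeta/2$ and $\|\chi_j\|\le\sqrt m/M\le\beta/10$.

At the state $(j,i,\lambda)$, an enabled action $a$ has score $\lambda\kappa_{ia}\mu_a$, where
\[
\mu_a=t_j\kappa_{aS}+\chi_j^\top v_a-\beta
\]
does not depend on $i$ or $\lambda$. Let $a\ne S$ be enabled. If $\mu_a<0$, then $a$ loses to quit. If $\mu_a\ge0$, then $t_j>0$ and
\[
\mu_a\le t_j/3-0.9\beta<(t_j-1.1\beta)/3\le\mu_S/3 .
\]
In this case $\mu_S>0$ and $\kappa_{ia}\mu_a\le\mu_S/9<\mu_S/5\le\kappa_{iS}\mu_S$, so $a$ loses to $S$. Hence $\pi_\theta$ plays $S$ if $\mu_S>0$, and quits otherwise.
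\end{proof}

Let $\pi=\pi_{\theta,\alpha}$. We claim that there are numbers $c_1,\dots,c_L$ such that
\begin{equation}\label{eq:Qform}
Q^\pi\big((j,i,\lambda),a\big)=c_j\,\lambda\kappa_{ia}\kappa_{aS}\qquad\text{for all enabled }a .
\end{equation}
If $\pi_\theta$ does not play pass, then $\pi$ never earns a reward, and we take all $c_j=0$. Otherwise $c_L=\gamma\alpha$. By Lemma~\ref{lem:pass}, at level $j+1$ the policy $\pi$ plays $S$ with a state-independent probability $p_{j+1}\in\{0,\alpha\}$, and quits otherwise. So \eqref{eq:Qform} follows by backward induction, with $c_j=\gamma p_{j+1}c_{j+1}$.

Now take $w=-\zeta e_{\rm s}+e_{\rm p}+\sum_jc_j\iota_j(v_S)$. Then $\phi^\top w$ equals $Q^\pi$ at the checker, at the sink, and on all quit actions. On an enabled action, the error is $\zeta\lambda\kappa_{ia}\le\zeta$.

\paragraph{The coefficient bound.} Suppose that $\|f_\theta\|_\infty\le1$. Every state has an action with zero feature, so $|\phi^\top\theta|\le2$ everywhere. The checker then gives $|\theta_{\rm p}|\le2$, $|\theta_{\rm s}|\le3$ and $\|\chi_j\|\le1$. Along the path that always plays $S$, we have $\lambda\kappa_{iS}=\kappa_{0S}\ge1/5$, which gives $|t_j|\le13$. After setting the unused coordinates to zero, $\|\theta\|\le14\sqrt L$. Once the features are divided by $M$, we may therefore take any $B\ge14M\sqrt L$, and in particular $B=280\sqrt d/\zeta$.

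\subsection{Indistinguishability}

Playing $S$ at every level and then pass earns $\gamma^L\kappa_{0S}\ge1/10$, since $L\le H/2$. So a successful learner has $\E[J(\hat\pi)]\ge1/20$ for every $S$.

Suppose that it uses at most $N$ transitions. Append one episode of $\hat\pi$ to its run, and draw $S$ uniformly. Let $\mathcal M_\emptyset$ be the MDP in which $a$ is enabled only if $a\ne i$, and in which level $L$ always leads to the sink. We can couple the runs on $\mathcal M_S$ and $\mathcal M_\emptyset$ so that they agree until action $S$ is played at a level state or the checker is reached. Resets do not affect this coupling.

The run on $\mathcal M_\emptyset$ is independent of $S$ and plays at most $N+L$ actions at level states. So it plays $S$ at a level state with probability at most $(N+L)/K$. Until $S$ is played, each transition out of level $L$ reaches the checker with probability at most $3^{-L}$, and there are at most $N+1$ such transitions.

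The appended episode earns nothing unless the two runs diverge, and it earns at most $1$ in any case. Therefore
\[
\frac1{20}\le\frac{N+L}{K}+\frac{N+1}{3^L}.
\]
This gives $N\ge\min(K,3^L)/40-L\ge2^{c\min(\sqrt d,H)}$ for large $d$ and $H$. \qed

\section{Helper Lemmas}\label{app:helper}

The first lemma combines the Rademacher bound and Massart's lemma \citep[Chapter 3]{mohri} with the sign-pattern bound of \citet{gj}.

\begin{lemma}\label{lem:uc}
Let $\mathcal F$ be a class of functions with values in $[-b,b]$ that has at most $\Gamma$ distinct restrictions to any $n$ points. With probability at least $1-\delta$ over $n$ i.i.d.\ samples, the empirical mean of every $f\in\mathcal F$ is within $5b\sqrt{\log(2\Gamma/\delta)/n}$ of its expectation. Moreover, $m\ge k$ linear forms on $\R^k$ have at most $(8em/k)^k$ sign patterns in $\{-,0,+\}^m$.
\end{lemma}

The second is a form of the elliptical potential argument.

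\begin{lemma}\label{lem:pot}
Let $p_1,\dots,p_T\in\R^d$ have norm at most $b$, and let $\lambda>0$. For all but at most $d\log_2(1+Tb^2/\lambda^2)$ indices $k$, we can write $p_k=\sum_{i<k}c_ip_i+e$ with $\|c\|_1\le\sqrt T$ and $\|e\|\le\lambda$.
\end{lemma}

\begin{proof}
Let $\Sigma_k=\lambda^2I+\sum_{i<k}p_ip_i^\top$. If $p_k^\top\Sigma_k^{-1}p_k>1$, then $\det\Sigma_{k+1}>2\det\Sigma_k$. Since $\det\Sigma_{T+1}/\det\Sigma_1\le(1+Tb^2/\lambda^2)^d$, this happens for at most the stated number of indices.

For any other $k$, put $c_i=p_i^\top\Sigma_k^{-1}p_k$ and $e=\lambda^2\Sigma_k^{-1}p_k$. Then $p_k=\sum_{i<k}c_ip_i+e$, and $\|c\|_2^2+\|e\|^2/\lambda^2=p_k^\top\Sigma_k^{-1}p_k\le1$.
\end{proof}

\end{document}
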